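# A Short Proof of Consistency for Spectral Detection of Overlapping Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Levina and Zhu estimate overlapping community memberships by applying $K$-medians to a normalized spectral embedding of a network. We give a short, self-contained proof of their consistency theorem. Two exact identities for the embedding replace eigenvector perturbation theory, and one bound on the average error of its rows controls both the clustering and the memberships. The probabilistic input consists of Hoeffding's and Markov's inequalities and a count of closed walks. For the same estimator and with no additional assumptions, the argument improves the exponent in the rate from $1/5$ to $1/4$, up to logarithmic factors.

## 1 Introduction

Communities in real networks often share nodes, so a node is better described by a vector of memberships than by a single label. Zhang, Levina and Zhu (2014), henceforth ZLZ, introduced the overlapping continuous community assignment model (OCCAM) for this situation and fitted it by a spectral method based on $K$-medians. Their main theorem gives a rate of convergence for the estimated memberships. It allows a sparse network, a growing number of communities, and degree parameters arbitrarily close to zero.

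We first review the existing analyses. The proof in ZLZ uses the combinatorial spectral norm bound and the subspace perturbation bound of Lei and Rinaldo (2015), together with a perturbation lemma for matrix factors from Tang, Sussman and Priebe (2013). It continues with a bias calculation for the regularized embedding, a uniform convergence argument following Pollard (1981), and a perturbation bound for inverse Gram matrices. Qing and Wang (2020) reuse its $K$-medians argument for a related method. We know of no other proof of the theorem. Our comparisons refer to the arXiv text of ZLZ; we have not examined the supplement to the journal version.

Later work obtains sharper rates for other estimators. These include simplex vertex hunting (Jin, Ke and Luo, 2017), a one-class support vector machine (Mao, Sarkar and Chakrabarti, 2018), and a Laplacian method designed for severe degree heterogeneity (Ke and Wang, 2022). Those results rely on refined eigenvector analysis and do not cover the estimator of ZLZ.

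In this paper, we keep the three stages of the original proof (embedding, centers, memberships) and remove most of the machinery. The eigenvector equation writes the rescaled embedding as $XR+EV$, where $X$ contains the latent positions and $E$ is the noise. The same equation gives $R^TR=I-V^TEV$, so $R$ is nearly orthogonal, and the population eigenvectors are never needed. We then bound the average distance between estimated and true normalized rows, for all values of the regularization parameter at once. At the value used by the algorithm, this bound locates the cluster centers. At zero, it controls the memberships, because the last step of the algorithm cancels the regularization. Working with average distances also avoids an intermediate bound in ZLZ that can fail under their assumptions (Section 6.2).

Several ingredients come from earlier work. Lei and Rinaldo (2015) analyze spherical $K$-medians through sums of row norms, a normalization inequality and Cauchy–Schwarz. The eigenvector equation is a familiar starting point for row-wise analysis; see Abbe et al. (2020) and Rubin-Delanchy et al. (2022). Our weighting of the noise is modeled on regularized Laplacians (Chaudhuri, Chung and Tsiatas, 2012; Qin and Rohe, 2013), and Ke and Wang (2022) point out that such weights equalize the variances. The walk count is a crude form of the trace method (Wigner, 1955; Füredi and Komlós, 1981). The passage from uniform convergence of the loss to convergence of the centers follows Pollard and ZLZ.

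Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem and gives an example, and Section 5 discusses the scope of the argument. The complete proof is in the Appendix.

## 2 The overlapping continuous community assignment model

### 2.1 The model

Vectors are rows, and $Q_{i\cdot}$ is the $i$th row of a matrix $Q$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $\tau\ge0$, let
$$
N_\tau(u)=\frac{u}{\|u\|+\tau},\qquad N=N_0,\qquad N(0)=0 .
$$

Each of $n$ nodes has a degree parameter $\theta_i$ and a membership vector $Z_{i\cdot}\in\mathbb R^K$. These form two independent i.i.d. sequences. With $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, a symmetric $K\times K$ matrix $B$ and a sparsity factor $\alpha_n$, the matrix of edge probabilities is
$$
W=\alpha_n\Theta ZBZ^T\Theta\in[0,1]^{n\times n}.
$$
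The adjacency matrix $A$ is symmetric and binary. Given $\Theta$ and $Z$, its entries above the diagonal are independent, with $A_{ij}\sim\operatorname{Bernoulli}(W_{ij})$. Any convention for self-loops is allowed.

### 2.2 Identifiability

We use the identifiability conditions of ZLZ and keep their labels.

- **I1.** $B$ is positive definite and has unit diagonal.
- **RI2.** $Z_{i\cdot}$ is a nonnegative unit vector. With probability bounded away from zero it is a standard basis vector, in which case node $i$ is called pure.
- **RI3.** $\theta_i>0$ and $\mathbb E\theta_i=1$.

These force $\alpha_n\le1$, since with positive probability two nodes are pure in the same community and both have degree parameter at least $1$.

Define the latent positions and their directions by
$$
X=\Theta ZB^{1/2},\qquad X^*_{i\cdot}=N(X_{i\cdot}).
$$
Then $W=\alpha_nXX^T$. The directions of pure nodes are the rows of $B^{1/2}$, which are unit vectors by I1.

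## 3 The spectral algorithm

Given $A$, $K$ and a regularization parameter $\tau_n$, the estimator of ZLZ is computed in four steps.

1. Set $\hat X=\hat U\hat\Lambda^{1/2}$. Here the diagonal matrix $\hat\Lambda$ holds the $K$ leading eigenvalues of $A$, with negative values replaced by zero, and $\hat U$ holds corresponding orthonormal eigenvectors.
2. Form $\hat X^*$ with rows $\hat X^*_{i\cdot}=N_{\tau_n}(\hat X_{i\cdot})$.
3. Choose $\hat S\in\mathbb R^{K\times K}$ to minimize $\mathcal L_n(\hat X^*;S)$, where
$$
\mathcal L_n(Q;S)=\frac1n\sum_{i=1}^n\min_{k}\|Q_{i\cdot}-S_{k\cdot}\|.
$$
4. Return $\hat Z$ with rows $\hat Z_{i\cdot}=N(\hat X^*_{i\cdot}\hat S^{-1})$.

Our proof applies whether the eigenvalues in step 1 are ordered by value or by magnitude, and it applies to every minimizer in step 3.

## 4 Asymptotic consistency

### 4.1 Main result

The regularity conditions of ZLZ are as follows. All constants are positive and independent of $n$.

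- **A1.** $\theta_i<M_\theta$, and $\mathbb P(\theta_i\le\delta)\le C_\theta\delta$ for every $\delta>0$.
- **A2.** The eigenvalues of $\mathbb E[\theta_i^2Z_{i\cdot}^TZ_{i\cdot}]B$ lie in $[M_{\lambda_0}/K,\ M_{\lambda_1}]$.
- **A3.** $\lambda_{\min}(B)\ge m_B$.

The last condition concerns the clustering. Let $\mathcal F$ be the law of $X^*_{i\cdot}$, and put
$$
\mathcal L(\mathcal F;S)=\mathbb E\min_k\|X^*_{1\cdot}-S_{k\cdot}\|,\qquad
D_H(S,T)=\min_\sigma\max_k\|S_{k\cdot}-T_{\sigma(k)\cdot}\|,
$$
where $\sigma$ runs over permutations. Let $\mathcal S$ be the set of $K\times K$ matrices whose rows lie in the closed unit ball.

- **B.** For every $S\in\mathcal S$, we have $\mathcal L(\mathcal F;S)-\mathcal L(\mathcal F;B^{1/2})\ge MK^{-1}D_H(S,B^{1/2})$.

ZLZ state this inequality for all $S$, so our assumption is weaker. Some restriction is needed for the condition to be satisfiable when $K\ge2$, because the loss stays bounded as one center moves to infinity.

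**Theorem 4.1 (Main theorem).** *Suppose that I1, RI2, RI3, A1–A3 and B hold, that $n^{1-\alpha_0}\alpha_n\to\infty$ for some $\alpha_0\in(0,1)$, and that $K=O(\log n)$. For a constant $C_\tau>0$, let*
$$
\tau_n=C_\tau\frac{\alpha_n^{0.2}K^{1.5}}{n^{0.3}} .
$$
*There is a constant $c$ such that, for all large $n$, the following holds with probability at least $1-e^{-(\log n)^2/4}$. The matrix $\hat S$ is invertible and, after a permutation of the community labels,*
$$
\frac1{\sqrt n}\|\hat Z-Z\|_F\ \le\ \frac{(\log n)^c}{(n\alpha_n)^{1/4}}\ \le\ (n^{1-\alpha_0}\alpha_n)^{-1/5}. \tag{4.1}
$$

*Remark.* Theorem 4.1 of ZLZ asserts the outer inequality, up to a constant factor, with probability tending to one. It is therefore contained in the statement above.

### 4.2 Example: checking conditions

The following example shows that the conditions permit both overlaps and arbitrarily small degree parameters. Let $B$ have nonnegative entries and satisfy I1 and A3, so that $m_B\le1$. Let $\theta_i$ be uniform on $(0,2)$, and let $\alpha_n\le1/(4K)$. Give each of the $K$ pure membership vectors probability $(1-\pi_o)/K$, and spread the remaining mass $\pi_o\le\sqrt{m_B}/(12K)$ arbitrarily over nonnegative unit vectors.

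Conditions RI2, RI3 and A1 are immediate. The eigenvalues in A2 are at least $\frac43(1-\pi_o)m_B/K$, and their sum is at most $\frac43(1+K\pi_o)\le2$.

To check B, fix $S\in\mathcal S$ and write $\Delta=D_H(S,B^{1/2})\le2$. Let $h$ be the largest distance from a row of $B^{1/2}$ to its nearest row of $S$. The rows of $B^{1/2}$ are at least $\sqrt{2m_B}$ apart. If $h<\sqrt{m_B/2}$, their nearest rows in $S$ are distinct and $h=\Delta$. Otherwise $h\ge\sqrt{m_B/8}\,\Delta$. In both cases $h\ge\sqrt{m_B}\,\Delta/3$. Pure nodes contribute at least $h/(2K)$ to the excess loss, and the other nodes contribute at least $-\pi_o\Delta$. Hence B holds with $M=\sqrt{m_B}/12$.

## 5 Discussion

The proof uses the tuning parameter only through the fact that $\tau_n/\sqrt{\alpha_n}$ is at most $(n\alpha_n)^{-1/4}$ times a power of $\log n$. The conclusion therefore holds for every such $\tau_n\ge0$, including $\tau_n=0$. The upper bound in A2 is not used.

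The argument takes advantage of the theorem's assumption that $n\alpha_n$ grows at least like a power of $n$, which makes logarithmic factors harmless. It does not address networks with degrees of order $\log n$, and we do not claim that the exponent $1/4$ is optimal. Like the original theorem, ours concerns a global minimizer of the $K$-medians loss.

## 6 Appendix

### 6.1 Proof of consistency

**Proof outline.** Lemma 6.1 describes one event of high probability, and the rest of the proof is deterministic. Lemma 6.2 bounds the average error of the normalized embedding. We apply it with $\tau=\tau_n$ for the centers and with $\tau=0$ for the memberships.

Throughout, $n$ is large. We write $a\lesssim b$ if $a\le(\log n)^cb$ for all $n\ge n_0$, where $c$ and $n_0$ are nonrandom and do not depend on $i$ or $\tau$. This notation absorbs constants and fixed powers of $K$. Set
$$
\varepsilon=(n\alpha_n)^{-1/2},\qquad w_i=\|X_{i\cdot}\|+\varepsilon,\qquad D=\operatorname{diag}(w_1,\dots,w_n),\qquad E=\frac{A-W}{\alpha_n}.
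$$
We have $n^{-1/2}\le\varepsilon\le n^{-\alpha_0/2}$, so every positive power of $\varepsilon$ tends to zero faster than any power of $1/\log n$. By A1, A3 and $\|B\|\le\operatorname{tr}B=K$,
$$
\sqrt{m_B}\,\theta_i\le\|X_{i\cdot}\|\le\sqrt K\,\theta_i\le\sqrt KM_\theta . \tag{6.1}
$$
We also need the inequality
$$
\|v\|\,\|N_\tau(u)-N(v)\|\le2\|u-v\|+\tau . \tag{6.2}
$$
It follows from $\|N_\tau(u)\|\le1$ and the identity $\|v\|(N_\tau(u)-N(v))=(u-v)+(\|v\|-\|u\|-\tau)N_\tau(u)$.

**Lemma 6.1.** *With probability at least $1-e^{-(\log n)^2/4}$, all of the following hold:*

(a) $\lambda_{\min}(X^TX)\ge M_{\lambda_0}n/(2K)$;

(b) $n^{-1}\sum_i w_i^{-1}\lesssim1$;

(c) $\sup_{S\in\mathcal S}|\mathcal L_n(X^*;S)-\mathcal L(\mathcal F;S)|\lesssim\varepsilon$;

(d) $\|D^{-1/2}ED^{-1/2}\|\lesssim n\varepsilon$.

*Proof.* Write $\ell=\log n$. Parts (a)–(c) use Hoeffding's (1963) inequality: an average of $n$ i.i.d. variables with values in $[-b,b]$ is within $bu/\sqrt n$ of its mean, except with probability at most $2e^{-u^2/2}$.

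(a) The matrix $\Sigma=\mathbb E X_{1\cdot}^TX_{1\cdot}=B^{1/2}\,\mathbb E[\theta_1^2Z_{1\cdot}^TZ_{1\cdot}]B^{1/2}$ is similar to the matrix in A2, so $\lambda_{\min}(\Sigma)\ge M_{\lambda_0}/K$. Apply Hoeffding's inequality to each of the $K^2$ entries of $X^TX/n$, with $b=KM_\theta^2$ and $u=\ell$. This gives $\|X^TX/n-\Sigma\|\le K^2M_\theta^2\ell/\sqrt n=o(1/K)$.

(b) We have $w_i^{-1}\le\sqrt n$. By (6.1) and A1,
$$
\mathbb E w_1^{-1}\le1+\int_1^{\sqrt n}\mathbb P(w_1<1/t)\,dt\le1+\int_1^{\sqrt n}\frac{C_\theta}{\sqrt{m_B}\,t}\,dt\lesssim1 .
$$
Now apply Hoeffding's inequality with $b=\sqrt n$ and $u=\ell$.

(c) Round each entry of $S$ toward zero to a multiple of $1/n$. The result stays in $\mathcal S$, and each of the two losses changes by at most $\sqrt K/n$. There are at most $(2n+1)^{K^2}$ rounded matrices. Applying Hoeffding's inequality to each, with $b=2$ and $u=K\ell$, bounds the supremum by $2K\ell/\sqrt n+2\sqrt K/n\lesssim\varepsilon$.

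(d) Condition on $\Theta$ and $Z$. The matrix $(n\varepsilon)^{-1}D^{-1/2}ED^{-1/2}$ has entries
$$
\frac{\varepsilon(A_{ij}-W_{ij})}{\sqrt{w_iw_j}}\in[-1,1].
$$
Its diagonal part has norm at most $1$, so it suffices to bound its off-diagonal part $H$. The entries of $H$ above the diagonal are independent and centered. Their variances are at most $\varepsilon^2\alpha_n=1/n$, because $W_{ij}\le\alpha_nw_iw_j$. Hence $|\mathbb EH_{ij}^m|\le1/n$ for every integer $m\ge1$.

Expand $\mathbb E\operatorname{tr}H^{2q}$ as a sum over closed walks $(i_1,\dots,i_{2q},i_1)$. A walk that visits $v$ distinct vertices uses at least $v-1$ distinct edges, so it contributes at most $n^{1-v}$. Group the walks by the partition of $\{1,\dots,2q\}$ that records which vertices coincide. There are at most $(2q)^{2q}$ partitions, and a partition with $v$ blocks corresponds to at most $n^v$ walks. Therefore
$$
\mathbb E\|H\|^{2q}\le\mathbb E\operatorname{tr}H^{2q}\le n(2q)^{2q}.
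$$
Take $q=\lceil\ell^2\rceil$. By Markov's inequality, $\|H\|\le2eq\lesssim1$ except with probability at most $ne^{-2q}$.

The four failure probabilities add up to at most
$$
(2K^2+2)e^{-\ell^2/2}+2\big((2n+1)e^{-\ell^2/2}\big)^{K^2}+ne^{-2\ell^2}\le e^{-\ell^2/4}. \qquad\blacksquare
$$

**Lemma 6.2.** *On the event of Lemma 6.1, $\hat X$ has rank $K$, and there is an orthogonal matrix $O$ such that, for all $\tau\ge0$,*
$$
\frac1n\sum_{i=1}^n\|N_\tau(\hat X_{i\cdot}O)-X^*_{i\cdot}\|\lesssim\varepsilon+\frac{\tau}{\sqrt{\alpha_n}} .
$$

*Proof.* Since $\|D\|\lesssim1$ by (6.1), part (d) gives $\|E\|\lesssim n\varepsilon$ and $\|D^{-1/2}E\|\lesssim n\varepsilon$. By Weyl's inequality, the ordered eigenvalues of $A/\alpha_n=XX^T+E$ differ from those of $XX^T$ by at most $\|E\|=o(n/K)$. By (a), $K$ of them are at least $M_{\lambda_0}n/(4K)$, and the others are $o(n/K)$ in magnitude. Thus no eigenvalue is truncated in step 1, $\hat X$ has rank $K$, and
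$$
V=\sqrt{\alpha_n}\,\hat U\hat\Lambda^{-1/2}\quad\text{satisfies}\quad\|V\|_F\lesssim n^{-1/2}.
$$

Put $Y=\hat X/\sqrt{\alpha_n}$ and $R=X^TV$. The eigenvector equation $A\hat U=\hat U\hat\Lambda$ gives $(XX^T+E)V=Y$ and $V^T(XX^T+E)V=I$. That is,
$$
Y=XR+EV,\qquad R^TR=I-V^TEV . \tag{6.3}
$$
Take a singular value decomposition $R=P\operatorname{diag}(\sigma_k)Q^T$ and set $O=QP^T$. By the second identity,
$$
\|RO-I\|=\max_k|\sigma_k-1|\le\max_k|\sigma_k^2-1|=\|V^TEV\|\lesssim\varepsilon .
$$
By the first identity, $YO-X=X(RO-I)+EVO$. Using $\|X_{i\cdot}\|\le w_i$ for the first term and Cauchy–Schwarz for the second, we obtain
$$
\frac1n\sum_i\frac{\|Y_{i\cdot}O-X_{i\cdot}\|}{w_i}
\le\|RO-I\|+\Big(\frac1n\sum_i\frac1{w_i}\Big)^{1/2}\frac{\|D^{-1/2}EV\|_F}{\sqrt n}\lesssim\varepsilon . \tag{6.4}
$$
The last step uses (b) and $\|D^{-1/2}EV\|_F\le\|D^{-1/2}E\|\,\|V\|_F\lesssim\sqrt n\,\varepsilon$.

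Finally, let $t=\tau/\sqrt{\alpha_n}$, so that $N_\tau(\hat X_{i\cdot}O)=N_t(Y_{i\cdot}O)$, and let $r_i=\|N_t(Y_{i\cdot}O)-X^*_{i\cdot}\|$. By (6.2) and $r_i\le2$,
$$
w_ir_i=\|X_{i\cdot}\|r_i+\varepsilon r_i\le2\|Y_{i\cdot}O-X_{i\cdot}\|+t+2\varepsilon .
$$
Divide by $w_i$, average over $i$, and apply (6.4) and (b). $\blacksquare$

*Proof of Theorem 4.1.* We work on the event of Lemma 6.1. Replacing $(\hat X,\hat S)$ by $(\hat XO,\hat SO)$ preserves the optimality of the centers and leaves $\hat Z$ unchanged, so we may assume $O=I$.

*The centers.* We first check that $\hat S\in\mathcal S$. The rows of $\hat X^*$ lie in the unit ball, and at least $K$ of them are distinct because $\hat X$ has rank $K$. Suppose a center lies outside the ball. If it is a nearest center for some row, projecting it onto the ball strictly lowers the loss. Otherwise, moving it to a row different from the other $K-1$ centers strictly lowers the loss. Both cases contradict optimality.

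The distance to a set is a $1$-Lipschitz function, and $\tau_n/\sqrt{\alpha_n}=C_\tau K^{1.5}\varepsilon^{3/5}\lesssim\sqrt\varepsilon$. Hence Lemma 6.2 with $\tau=\tau_n$ and Lemma 6.1(c) give
$$
\eta:=\sup_{S\in\mathcal S}|\mathcal L_n(\hat X^*;S)-\mathcal L(\mathcal F;S)|\lesssim\sqrt\varepsilon .
$$
Since $B^{1/2}\in\mathcal S$, condition B and the optimality of $\hat S$ yield
$$
MK^{-1}D_H(\hat S,B^{1/2})\le\mathcal L(\mathcal F;\hat S)-\mathcal L(\mathcal F;B^{1/2})\le2\eta .
$$
Permute the rows of $\hat S$, and with them the columns of $\hat Z$, to attain the minimum in $D_H$. Then $\|\hat S-B^{1/2}\|\le\sqrt K\,D_H(\hat S,B^{1/2})\lesssim\sqrt\varepsilon$. By A3, $\hat S$ is invertible and $\|\hat S^{-1}\|\le2/\sqrt{m_B}$.

*The memberships.* Let
$$
a_i=\|Z_{i\cdot}B^{1/2}\|\le\sqrt K,\qquad u_i=a_iN(\hat X_{i\cdot})\hat S^{-1},\qquad\rho_i=\|N(\hat X_{i\cdot})-X^*_{i\cdot}\|\le2 .
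$$
The vector $u_i$ is a positive multiple of $\hat X^*_{i\cdot}\hat S^{-1}$, so $\hat Z_{i\cdot}=N(u_i)$. Since $a_iX^*_{i\cdot}=Z_{i\cdot}B^{1/2}$,
$$
(u_i-Z_{i\cdot})\hat S=a_i\big(N(\hat X_{i\cdot})-X^*_{i\cdot}\big)+Z_{i\cdot}(B^{1/2}-\hat S).
$$
By (6.2) and $\|Z_{i\cdot}\|=1$, it follows that $\|\hat Z_{i\cdot}-Z_{i\cdot}\|\le2\|u_i-Z_{i\cdot}\|\lesssim\rho_i+\sqrt\varepsilon$. Square and average, using $\rho_i^2\le2\rho_i$ and Lemma 6.2 with $\tau=0$:
$$
\frac1n\|\hat Z-Z\|_F^2\lesssim\frac1n\sum_i\rho_i+\varepsilon\lesssim\varepsilon=(n\alpha_n)^{-1/2}.
$$
This is the first inequality in (4.1). The second holds because $(\log n)^c\le(n\alpha_n)^{1/20}$ for large $n$ and $n\alpha_n\ge n^{1-\alpha_0}\alpha_n$. $\blacksquare$

### 6.2 Why average distances are used

This subsection is not part of the proof. The first lemma in the consistency proof of ZLZ states, for fixed $K$, that $n^{-1/2}\|\hat X^*O-X^*\|_F$ is at most of order $(n\alpha_n)^{-1/5}$ for a suitable orthogonal $O$. In its derivation, a bound on the mean squared bias is used as a bound on the root mean squared bias. The stated rate can in fact fail.

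Take the example of Section 4.2 with $K$ fixed, and put $t=\tau_n/\sqrt{\alpha_n}$, which has order $\varepsilon^{3/5}$. Since $nt\to\infty$, with probability tending to one at least a fraction $t/(4\sqrt K)$ of the nodes have $\|X_{i\cdot}\|\le t$. By (6.4), only a fraction $o(t)$ of all nodes have $\|Y_{i\cdot}O-X_{i\cdot}\|>w_i$. Thus at least a fraction $t/(5\sqrt K)$ have $\|Y_{i\cdot}\|\le2t+\varepsilon\le3t$, and hence $\|\hat X^*_{i\cdot}\|\le3/4$.

These rows are at distance at least $1/4$ from the unit sphere. For every choice of $O$, the root mean squared error is therefore at least of order $\sqrt t$, that is, $(n\alpha_n)^{-3/20}$. The theorem survives because $K$-medians depends only on unsquared distances, and step 4 of the algorithm discards the lengths of the rows.
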